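# THE WEAKEST FIRST-ORDER CONDITION FOR METRIC SUBREGULARITY OF DISJUNCTIVE SYSTEMS WITH SUBREGULAR PARTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gfrerer gave a first-order condition for metric subregularity of a system one part of which is known to be subregular. We determine how far this condition can be weakened for finitely many constraints $g_i(x)\in C_i$, where each $g_i$ is strictly differentiable and each $C_i$ is a finite union of convex polyhedra in a finite dimensional space. For any family of subregular parts we give a finite test which ensures subregularity of the whole system. Whenever the test fails, there is a $C^\infty$ counterexample with the same first-order data. For one part and convex $C_i$ the test is Gfrerer's condition, but without convexity it can be strictly weaker. For complementarity systems it is $\Pi_3^p$-complete, even if the known part contains all constraints except one inequality. We also construct first-order data which require arbitrarily long chains of tangent cones, and which admit $C^\infty$ counterexamples but no analytic ones.

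**Key words.** Metric subregularity, calmness, disjunctive constraints, complementarity constraints, polynomial hierarchy

**AMS subject classifications.** 90C31, 49J53, 90C33, 68Q17

## 1. Introduction

Many feasible sets in optimization are described by a *disjunctive system*

$$g_i(x)\in C_i,\qquad i\in I. \tag{1.1}$$

Here $I$ is finite, $g_i$ maps a Banach space $X$ into $\mathbb R^{m_i}$, and $C_i$ is *polyhedral*, by which we mean a finite union of closed convex polyhedra. Equations and inequalities correspond to $C_i=\{0\}$ and $C_i=\mathbb R_+$. A complementarity constraint corresponds to

$$\Theta:=\{(a,b)\in\mathbb R^2_+\mid ab=0\}.$$

If only these three sets occur, we call (1.1) a *complementarity system*.

For $K\subset I$ let $g_K=(g_i)_{i\in K}$, $C_K=\prod_{i\in K}C_i$ and $G_K(x)=g_K(x)-C_K$. We call $G_K$ a *part* of the system and omit the subscript when $K=I$. Throughout, $\bar x$ solves (1.1), $g:X\to\mathbb R^m$ is strictly differentiable at $\bar x$, and $A:=Dg(\bar x)$.

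**Definition 1.1.** *The part $G_K$ is* metrically subregular *at $(\bar x,0)$, or briefly* subregular, *if there is $\kappa>0$ such that*

$$\mathrm d(x,G_K^{-1}(0))\le\kappa\,\mathrm d(g_K(x),C_K)\quad\text{for all }x\text{ near }\bar x. \tag{1.2}$$

This property is equivalent to calmness of $G_K^{-1}$ and is a standard constraint qualification. By Robinson's theorem [16] it holds whenever $g_K$ is affine.

Gfrerer [5, Theorem 2.2], see also [6], gave a sufficient condition for subregularity in terms of a critical limit set. He also proved that it is the weakest first-order condition: if it fails, some $C^1$ perturbation with zero value and derivative at $\bar x$ yields a mapping which is not subregular.

To get past this barrier, [5, Theorem 3.2] assumes that one part $G_K$ is already known to be subregular. This approach was developed in [7, 8]. For smooth finite dimensional systems, Gfrerer and Ye [10, Theorem 2] put the resulting condition in the form

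$$u\ne0,\quad Au\in T_C(g(\bar x)),\quad \lambda\in N_C(g(\bar x);Au),\quad A^*\lambda=0\quad\Longrightarrow\quad\lambda_i=0\ \ \forall i\notin K, \tag{1.3}$$

where $T_C$ is the tangent cone and $N_C(\cdot\,;\cdot)$ is the directional limiting normal cone.

Neither [5, Theorem 3.2] nor [10, Theorem 2] comes with a converse. The perturbation of [5, Theorem 2.2] does not supply one, because it may destroy the subregularity of $G_K$ as well. The same applies to the radius theorems [4, 9]. Other sufficient conditions use more than first-order data at $\bar x$. Examples are the intersection theorem of Klatte and Kummer [13], directional pseudo- and quasi-normality [1, 2], and conditions of constant rank type [18].

We ask what the weakest first-order condition is when the parts $G_K$, $K\in\mathcal K$, are known to be subregular. Here $\mathcal K$ is any family of subsets of $I$, and its members may overlap. A *first-order condition* is one that depends only on $g(\bar x)$, $A$, $C$ and $\mathcal K$. Our results are as follows.

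1. Theorem 2.2 gives a finite test, (2.1), which is the weakest first-order condition valid for all $C^\infty$ data. It remains sufficient for strictly differentiable data. For one part it agrees with Gfrerer's condition when $C$ is convex, but not for complementarity systems.
2. For complementarity systems with rational Jacobian, deciding (2.1) is $\Pi_3^p$-complete (Theorem 3.1). In contrast, (1.3) belongs to coNP, since a pair $(u,\lambda)$ certifies its violation. Hence no refinement of (1.3) whose violation has polynomially checkable certificates can be optimal, unless NP = coNP.
3. The test is recursive, and no fixed depth of recursion suffices. In the examples that show this, every analytic system with the given first-order data and a subregular known part is subregular, while some $C^\infty$ system is not (Theorem 3.3). This cannot happen if no part is known or if $C$ is convex.

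We do not treat nonpolyhedral sets, and we do not determine the weakest condition for analytic data.

We use the maximum norm $|\cdot|$ on the finite dimensional image spaces, so that the distance to a product is the largest distance to a factor. The closed unit ball of $X$ is $\mathcal B_X$. A subscript $K$ selects the blocks $i\in K$ of a vector, a mapping or a product set.

Let $D$ be polyhedral and $c\in D$. The sets $D-c$ and $T_D(c)$ coincide near $0$. Consequently,

$$\mathrm d(c+y,D)=\mathrm d(y,T_D(c)),\qquad T_{T_D(c)}(w)=T_D(c+tw) \tag{1.4}$$

for small $y$, and for $w\in T_D(c)$ and small $t>0$. Moreover, $D$ has only finitely many tangent cones, and tangent cones to products of polyhedral sets are products.

A polyhedral cone $D$ is a union of convex polyhedral cones $P_j$, and

$$T_D(c)=\bigcup_{j:\,c\in P_j}(P_j+\mathbb Rc). \tag{1.5}$$

Its lineality space is $\operatorname{Lin}D:=\{v\mid D+\mathbb Rv=D\}$. We have

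$$\operatorname{Lin}T_D(c)\supset\operatorname{Lin}D+\mathbb Rc, \tag{1.6}$$

and $T_D(c)=D$ if $c\in\operatorname{Lin}D$.

By (1.4) we may translate the data and replace each $C_i$ by its tangent cone at $g_i(\bar x)$. **From now on, $\bar x=0$, $g(0)=0$, and every $C_i$ is a polyhedral cone.**

We need two lemmas, neither of which is essentially new. The first is the Lyusternik–Graves iteration. It applies to each part as well as to $G$.

**Lemma 1.2.** *Let $f(x):=\mathrm d(g(x),C)$. Assume that there is $\kappa>0$ such that for every $x$ near $0$ some $z\in X$ satisfies*

$$\|z\|\le\kappa f(x),\qquad \mathrm d(g(x)+Az,C)\le\tfrac12f(x).$$

*Then $G$ is subregular.*

*Proof.* Choose $r>0$ such that the assumption holds on $r\mathcal B_X$ and $g-A$ is Lipschitz there with constant $1/(4\kappa)$. Let $\|x_0\|+4\kappa f(x_0)\le r$, and define $x_{k+1}=x_k+z_k$, with $z_k$ chosen for $x_k$ as in the assumption. By induction, $x_k\in r\mathcal B_X$ and $f(x_k)\le(3/4)^kf(x_0)$. Thus $x_k$ converges to a solution within distance $4\kappa f(x_0)$ of $x_0$. □

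The second lemma is a variant of the recession criterion for global error bounds of piecewise affine systems; see Gowda [11].

**Lemma 1.3.** *Let $D\subset\mathbb R^d$ be a polyhedral cone, let $B:X\to\mathbb R^d$ be continuous and linear, and put $Z_b:=\{z\mid b+Bz\in D\}$. For $b\in\mathbb R^d$ the following are equivalent.*

- (i) *$b\in T_D(Bu)+BX$ for every $u\in Z_0$.*
- (ii) *$\sup_{u\in Z_0}\mathrm d(u,Z_b)<\infty$.*
- (iii) *There is $\kappa>0$ with $\mathrm d(z,Z_{\theta b})\le\kappa\,\mathrm d(\theta b+Bz,D)$ for all $z\in X$ and $\theta\ge0$.*

*Proof.* Write $D=\bigcup_jP_j$ with convex polyhedral cones $P_j$. Let $J$ be the set of those $j$ for which $b+Bz_j\in P_j$ has a solution $z_j$, and fix these solutions.

(i)⇒(ii). Let $u\in Z_0$. By (1.5) there is $j$ with $Bu\in P_j$ and $b\in P_j+BX$. Then $j\in J$ and $u+z_j\in Z_b$.

(ii)⇒(i). For $u\in Z_0$ there is a bounded sequence $(z'_k)$ with $ku+z'_k\in Z_b$. Thus $Bu+k^{-1}(b+Bz'_k)\in D$, and $b+Bz'_k\in T_D(Bu)$ for large $k$.

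(iii)⇒(ii). For $u\in Z_0$ we have $\mathrm d(b+Bu,D)\le|b|$.

(ii)⇒(iii). Hoffman's bound [12], [3, Section 2.5.7] gives a common error bound constant $\kappa_0$ for all systems $Bz\in P_j$ and for the systems $b+Bz\in P_j$, $j\in J$. This settles $\theta=0$, and by scaling it remains to treat $\theta=1$.

The cones $P_j+BX$ are closed, so there is $\delta>0$ with $\mathrm d(b+Bz,P_j)\ge\delta$ for all $z$ and all $j\notin J$. Put $r=\mathrm d(b+Bz,D)$. If $r<\delta$, then $\mathrm d(z,Z_b)\le\kappa_0r$. Otherwise, with $M$ the supremum in (ii),

$$\mathrm d(z,Z_b)\le M+\mathrm d(z,Z_0)\le M+\kappa_0(r+|b|)\le\Big(\kappa_0+\frac{M+\kappa_0|b|}{\delta}\Big)r.\qquad\square$$

## 2. The weakest first-order condition under additional information

On a very small ball, the nonlinear part of $g$ acts like a constant shift of the linearized system. Subregularity of the known parts restricts which shifts can occur. This in turn restricts which tangent cones of $C$ can be met on still smaller balls. The next definition records both restrictions.

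**Definition 2.1.** *Let $T=\prod_iT_i$ be a tangent cone of $C$. A vector $b\in\mathbb R^m$ is* admissible *for $T$, written $b\in\operatorname{Ad}(T)$, if*

$$b_K\in T_{T_K}(A_Ku)+A_KX\quad\text{for all }K\in\mathcal K\text{ and all }u\text{ with }A_Ku\in T_K.$$

*Put*

$$\mathcal T_0:=\{T_C(Au)\mid u\ne0,\ Au\in C\},\qquad \mathcal T_{j+1}:=\{T_T(w)\mid T\in\mathcal T_j,\ w\in T\cap\operatorname{Ad}(T)\}.$$

*The members of $\mathcal T:=\bigcup_j\mathcal T_j$ are called* reachable.

Thus $b$ is admissible if and only if the statements of Lemma 1.3 hold for $(T_K,A_K,b_K)$ for every $K\in\mathcal K$. In particular, each system $b_K+A_Kz\in T_K$, $K\in\mathcal K$, is then solvable. Our condition requires that the whole system $b+Az\in T$ be solvable too:

$$\operatorname{Ad}(T)\subset T+AX\qquad\text{for every }T\in\mathcal T. \tag{2.1}$$

Since $0$ is admissible, the families $\mathcal T_j$ increase. By (1.6), every step that changes the cone enlarges its lineality space, so $\mathcal T=\mathcal T_m$. Hence (2.1) consists of finitely many inclusions between polyhedral cones.

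**Theorem 2.2.**

1. *If (2.1) holds and $G_K$ is subregular for every $K\in\mathcal K$, then $G$ is subregular.*
2. *If (2.1) fails, there is a $C^\infty$ mapping $h:X\to\mathbb R^m$, vanishing at $0$ together with all its derivatives, such that $\tilde G(x):=Ax+h(x)-C$ is not subregular, although $\tilde G_K$ is subregular for every $K\in\mathcal K$.*

*Proof.* Say that a product $T$ of polyhedral cones is a *model at $a$ with radius $\rho$* if

$$\mathrm d(a_i+y_i,C_i)=\mathrm d(y_i,T_i)\qquad\text{for all }i\in I,\ |y_i|\le\rho.$$

In particular $a\in C$. The following facts are immediate from (1.4) and homogeneity.

- (M1) For $c\in C$ there is $\epsilon>0$ such that $T_C(c)$ is a model at $tc$ with radius $\epsilon t$ for every $t>0$.
- (M2) Let $T$ be a model at $a$ with radius $\rho$, and let $w\in T$, $|w|\le1$. For $0<s\le\rho/2$, the cone $T_T(w)$ is a model at $a+sw$ with radius $\epsilon s$, where $\epsilon\in(0,1]$ depends only on $T$ and $w$.
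- (M3) If $T$ is a model at $a$ with radius $\rho$, and $v\in\operatorname{Lin}T$ satisfies $|v|\le\rho/2$, then $T$ is a model at $a+v$ with radius $\rho/2$.

*First part.* Assume that $G$ is not subregular. By Lemma 1.2 there are $x_k\to0$ such that $f_k:=\mathrm d(g(x_k),C)>0$ and

$$\mathrm d(g(x_k)+Az,C)>f_k/2\qquad\text{whenever }\|z\|\le kf_k. \tag{2.2}$$

Put $t_k=\|x_k\|$. Then $f_k=o(t_k)$. Indeed, if $t_k=O(f_k)$ along a subsequence, then $z=-x_k$ contradicts (2.2), because $g(x_k)-Ax_k=o(t_k)$.

Call $T\in\mathcal T$ *suitable* if, along a subsequence, there are points $a_k$ and positive radii $\rho_k\to0$ such that $T$ is a model at $a_k$ with radius $\rho_k$ and

$$|g(x_k)-a_k|=o(\rho_k).$$

A suitable cone exists. To see this, pass to a subsequence with $Ax_k/t_k\to v\in AX$. Since $f_k=o(t_k)$, we have $v\in C$. Moreover, $v=Au$ for some $u\ne0$. This is clear if $\ker A\neq\{0\}$, and otherwise $X$ is finite dimensional and $v\ne0$. By (M1), $T_C(Au)$ is suitable, with $a_k=t_kv$.

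Choose a suitable $T$ for which $\dim\operatorname{Lin}T$ is maximal. By (M3) we may add to $a_k$ the orthogonal projection of $g(x_k)-a_k$ onto $\operatorname{Lin}T$. Thus we may assume that $g(x_k)-a_k$ is orthogonal to $\operatorname{Lin}T$. Put $s_k=|g(x_k)-a_k|$, so that $f_k\le s_k=o(\rho_k)$. Along a further subsequence,

$$g(x_k)=a_k+s_k(w+o(1)),\qquad |w|=1,\quad w\notin\operatorname{Lin}T.$$

By strict differentiability, for every bounded sequence $(z_k)$,

$$g(x_k+s_kz_k)=a_k+s_k(w+Az_k+o(1)). \tag{2.3}$$

For large $k$ these points lie within the radius of the model.

We claim that $w\in\operatorname{Ad}(T)$. Fix $K\in\mathcal K$, a constant $\kappa$ as in (1.2), and $u$ with $A_Ku\in T_K$. By (2.3),

$$\mathrm d(g_K(x_k+s_ku),C_K)\le2s_k$$

for large $k$. Hence there are $z_k\in3\kappa\mathcal B_X$ with $g_K(x_k+s_k(u+z_k))\in C_K$. Using (2.3) again gives

$$\mathrm d(w_K+A_K(u+z_k),T_K)\to0.$$

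Since $A\mathcal B_X$ is a neighborhood of $0$ in the finite dimensional space $AX$, the sequence $(Az_k)$ has a cluster point $Az$ with $\|z\|\le4\kappa$. Thus $w_K+A_K(u+z)\in T_K$. The bound $4\kappa$ does not depend on $u$, so Lemma 1.3(ii) holds. This proves the claim.

By (2.1) there is now $z\in X$ with $w+Az\in T$, and therefore

$$\mathrm d(g(x_k)+A(s_kz),C)=o(s_k).$$

If $s_k=O(f_k)$ along a subsequence, this contradicts (2.2). Hence $f_k=o(s_k)$. As $f_k=s_k\,\mathrm d(w+o(1),T)$, we conclude that $w\in T$.

So $T_T(w)$ is reachable. By (M2) it is suitable, with the points $a_k+s_kw$ and the radii $\epsilon s_k$. By (1.6) its lineality space is strictly larger than that of $T$, a contradiction.

*Second part.* As in [5, Theorem 2.2], we place bumps along a sequence tending to $0$. To keep the known parts subregular, we use several nested bumps at each point.

If (2.1) fails, there are $u\ne0$ with $Au\in C$, cones $T^1,\dots,T^N$, and vectors $w^j\in\operatorname{Ad}(T^j)$ with $|w^j|\le1$, such that

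$$T^1=T_C(Au),\qquad w^j\in T^j\ \text{ and }\ T^{j+1}=T_{T^j}(w^j)\quad(j<N),\qquad w^N\notin T^N+AX.$$

Let $\kappa>0$ be strictly larger than the constants of Lemma 1.3(iii) for all the triples $(T^j_K,A_K,w^j_K)$ and $(C_K,A_K,0)$, $K\in\mathcal K$. Put $\Gamma=2+2\kappa\|A\|$.

Choose $\ell\in X^*$ with $\ell(u)=1$, and let $L=(A,\ell):X\to\mathbb R^{m+1}$. Let $\chi:\mathbb R^{m+1}\to[0,1]$ be a $C^\infty$ function with $\chi(\eta)=1$ for $|\eta|\le1/2$ and $\chi(\eta)=0$ for $|\eta|\ge1$.

For $k\ge1$ put $t_k=4^{-k}$, $x_k=t_ku$ and $c_{k,1}=Ax_k$. Using (M1) and (M2), choose $r_{k,1},\dots,r_{k,N}>0$ successively so that, with

$$s_{k,j}:=2^{-k}r_{k,j}^{\,k},\qquad c_{k,j+1}:=c_{k,j}+s_{k,j}w^j,$$

the cone $T^j$ is a model at $c_{k,j}$ with radius $\Gamma r_{k,j}$, and

$$r_{k,1}\le t_k/4,\qquad r_{k,j+1}\le r_{k,j}/2.$$

Define

$$h(x):=\sum_{k=1}^\infty\sum_{j=1}^Ns_{k,j}\,\chi\Big(\frac{L(x-x_k)}{r_{k,j}}\Big)w^j,\qquad \tilde g:=A+h.$$

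For $k\ge\nu$, the $\nu$-th derivative of the $k$-th summand is bounded by $2^{-k}$ times a constant independent of $k$. Each summand vanishes near $0$. Hence $h$ is $C^\infty$ and vanishes at $0$ with all its derivatives. Summands with different $k$ have disjoint supports, because $|\ell(x)-t_k|\le t_k/4$ on the $k$-th support.

Fix $K\in\mathcal K$ and $x\in X$, and put $f=\mathrm d(\tilde g_K(x),C_K)$. We show that some $z$ satisfies

$$\|z\|\le\kappa f,\qquad \tilde g_K(x)+A_Kz\in C_K. \tag{2.4}$$

If $h(x)=0$, this follows from the choice of $\kappa$. Otherwise there is $k$ with $|L(x-x_k)|\le r_{k,1}$. Let $j$ be the largest index with $|L(x-x_k)|\le r_{k,j}$. At $x$, the bumps with smaller index equal $1$ and those with larger index vanish. Therefore

$$\tilde g(x)=c_{k,j}+y,\qquad y=\theta w^j+A(x-x_k),\qquad 0\le\theta\le s_{k,j}. \tag{2.5}$$

Since $|y|\le2r_{k,j}$, the model property gives $f=\mathrm d(y_K,T^j_K)\le2r_{k,j}$. By Lemma 1.3(iii) there is $z$ with $\|z\|\le\kappa f$ and $y_K+A_Kz\in T^j_K$. As $|y+Az|\le\Gamma r_{k,j}$, the model property yields (2.4). By Lemma 1.2, $\tilde G_K$ is subregular.

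Finally, let $|L(x-x_k)|\le r_{k,N}/2$. Then (2.5) holds with $j=N$ and $\theta=s_{k,N}>0$. Since $w^N\notin T^N+AX$, we have $y\notin T^N$, and so $\tilde g(x)\notin C$. Consequently,

$$\mathrm d(x_k,\tilde G^{-1}(0))\ge\frac{r_{k,N}}{2\|L\|},\qquad \mathrm d(\tilde g(x_k),C)\le s_{k,N}\le2^{-k}r_{k,N}.$$

Thus $\tilde G$ is not subregular. □

By the second part, every first-order sufficient condition valid for $C^\infty$ data implies (2.1). In particular, (1.3) implies (2.1) for $\mathcal K=\{K\}$. For convex $C$ the recursion disappears, and (2.1) can be written with multipliers.

**Proposition 2.3.** *Let $C$ be convex with polar cone $C^\circ$, and put*

$$\Lambda:=\{\lambda\in C^\circ\mid A^*\lambda=0\},\qquad \Lambda_K:=\{\lambda\in\Lambda\mid\lambda_i=0\ \ \forall i\notin K\}.$$

*Then (2.1) holds if and only if either there is no $u\ne0$ with $Au\in C$, or*

$$\Lambda=\sum_{K\in\mathcal K}\Lambda_K, \tag{2.6}$$

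*where an empty sum is $\{0\}$.*

*Proof.* If there is no such $u$, then $\mathcal T$ is empty and (2.1) holds. Assume that there is one, and consider $T=T_C(c)=C+\mathbb Rc$ with $c\in C$. Every tangent cone of the convex cone $T_K$ contains $T_K$, so

$$\operatorname{Ad}(T)=\{b\mid b_K\in T_K+A_KX\ \ \forall K\in\mathcal K\}.$$

Taking polars of convex polyhedral cones, we see that $\operatorname{Ad}(T)\subset T+AX$ is equivalent to

$$\Lambda\cap c^\perp\subset\sum_{K\in\mathcal K}(\Lambda_K\cap c^\perp). \tag{2.7}$$

For $c=Au$ we have $\Lambda\subset c^\perp$, so (2.7) is equivalent to (2.6). Conversely, assume (2.6) and write $\lambda\in\Lambda\cap c^\perp$ as a sum of vectors $\lambda^K\in\Lambda_K$. The numbers $\langle\lambda^K,c\rangle$ are nonpositive and add up to zero, so they all vanish. Hence (2.7) holds for every $c\in C$. □

For $\mathcal K=\{K\}$ this is the condition provided by [5, Theorem 3.2 and Propositions 3.3, 3.4]. That condition is therefore optimal for convex polyhedral $C$.

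For a system of active inequalities and several known parts, (2.6) says that every minimal positively dependent family of gradients lies within one of the known parts. Indeed, these families are the supports of the extreme rays of $\Lambda$.

Without convexity, (1.3) is not optimal.

**Example 2.4.** Let $X=\mathbb R^2$, $C=\Theta\times\mathbb R_+$, $Au=((u_1,0),u_1)$ and $\mathcal K=\{\{1\}\}$. The direction $u=(0,1)$ and the multiplier $\lambda=((1,0),-1)$ violate (1.3).

The first factor of a cone in $\mathcal T_0$ is $\Theta$ or $\mathbb R\times\{0\}$. In both cases, testing admissibility with $u=(1,0)$ shows that an admissible vector has second coordinate zero. By induction, no other first factor is reachable. For admissible $b$, the system $b+Az\in T$ is therefore solved by any $z$ with $z_1$ large. Thus (2.1) holds.

## 3. Lower bounds for the weakest condition

Condition (2.1) is more complicated than (1.3). We first show that, unless NP = coNP, this cannot be avoided.

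Recall that $\Sigma_3^p$ is the class of problems described by three polynomially bounded quantifier blocks $\exists\forall\exists$ followed by a polynomial time test, and that $\Pi_3^p$ is the class of their complements. Deciding the truth of a Boolean sentence

$$\exists\alpha\ \forall\beta\ \exists\gamma:\ \Phi(\alpha,\beta,\gamma), \tag{3.1}$$

with $\Phi$ in conjunctive normal form, is $\Sigma_3^p$-complete [15, 17].

**Theorem 3.1.** *For complementarity systems on $X=\mathbb R^n$, given by a rational matrix $A$, the types of the constraints and a list $\mathcal K$, deciding (2.1) is $\Pi_3^p$-complete. It remains so if $\mathcal K=\{K\}$ and $I\setminus K$ consists of one inequality.*

*Proof.* *Membership.* A tangent cone of $C$ is determined by the support of a point of $C$. It is a union of *pieces*, each of which is a product of copies of $\{0\}$, $\mathbb R_+$ and $\mathbb R$. For a piece $P$ and $K\in\mathcal K\cup\{I\}$, the cone $\{b\mid b_K\in P_K+A_KX\}$ is defined by linear inequalities, each of polynomial encoding length [14, Theorem 10.2].

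Consider the arrangement formed by all the corresponding hyperplanes and the coordinate hyperplanes. The sets $T$, $\operatorname{Ad}(T)$ and $T+AX$ are unions of its cells. By the same theorem, every nonempty cell contains a rational point of polynomial size; homogeneity allows us to replace "$>0$" by "$\ge1$".

Hence a failure of (2.1) has a witness $u,w^1,\dots,w^N$ of polynomial size, as in the proof of Theorem 2.2, with $N\le m+1$. Admissibility of $w^j$ says that, for every $K\in\mathcal K$ and every support attained by a vector $A_Ku'\in T^j_K$, some piece of the corresponding tangent cone gives a solvable linear system. The statement $w^N\notin T^N+AX$ says that every piece of $T^N$ gives an unsolvable linear system. Attainment of a support and solvability are decided by linear programming. So failure of (2.1) belongs to $\Sigma_3^p$.

*The reduction.* Consider a sentence (3.1) with clauses $\Phi_1,\dots,\Phi_M$ and at least one variable in the block $\alpha$. Introduce a real variable $y_l$ for each literal $l$ of each Boolean variable, and a real variable $r_l$ for each literal $l$ of a variable in $\beta$. Put

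$$v=(\mu,\tau,p,(y_l),(r_l),\sigma_0,\dots,\sigma_M),\qquad x=(v,s,q,t).$$

Write $a\perp b$ for $(a,b)\in\Theta$. The known part $K$ consists of the following constraints, where $l$ ranges over all literals for which the expressions are defined:

$$v_\nu\perp s\qquad\text{for every component }v_\nu\text{ of }v, \tag{3.2}$$

$$y_l+y_{\neg l}=\tau,\quad r_l+r_{\neg l}=\mu,\quad \mu+p=\tau+\sigma_0,\quad \sum_{l\in\Phi_k}y_l+p=\tau+\sigma_k\ \ (1\le k\le M), \tag{3.3}$$

$$y_l\perp y_{\neg l},\qquad r_l\perp r_{\neg l},\qquad r_l\perp y_{\neg l},\qquad p\perp\mu, \tag{3.4}$$

$$q\perp\mu,\qquad (y_l+q)\perp\mu\quad\text{for the literals }l\text{ of }\alpha. \tag{3.5}$$

The remaining constraint is

$$\varphi(x):=q-s-\sum_\nu v_\nu\ge0.$$

These linear expressions define $A$. The variable $t$ does not occur in them, so $C\in\mathcal T_0$. We show that (2.1) fails if and only if (3.1) is true.

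Let $Z_b=\{x\mid b+A_Kx\in C_K\}$. We call $b$ an *admissible shift* if it satisfies Lemma 1.3 for $C_K$ and $A_K$. Let $e_q$ be the unit vector of the variable $q$. It belongs to $Z_0$.

For a truth assignment $\beta$, let $u^\beta\in Z_0$ be the point with $\mu=\sigma_0=1$, with $r_l$ the truth value of $l$, and with all other components zero. Further points of $Z_0$ are obtained by taking for $y$ the truth values of any assignment of all Boolean variables, putting $\tau=1$, $p=2$ and $\mu=r_l=s=q=0$, and solving (3.3) for the $\sigma_k$. It follows that

$$\text{every component of }v\text{ is positive at some point of }Z_0. \tag{3.6}$$

*Step 1: if an admissible shift $b\notin A_KX$ exists, then (3.1) is true.* The shift adds a constant to each equation and to each of the two entries of each complementarity constraint. Applying Lemma 1.3(ii) to large multiples of $u$ gives the following property.

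(∗) For every $u\in Z_0$ there is a point of $Z_b$ at which all those shifted entries are positive whose unshifted versions are positive at $u$.

Adding an element of $A_KX$ to $b$ only translates $Z_b$. We may therefore assume that the first entries in (3.2) and the entry $q$ in $q\perp\mu$ have constant zero, and that the smallest constant among the second entries in (3.2) is zero. Then $v\ge0$ and $s\ge0$ on $Z_b$.

A positive constant in (3.2) would force some $v_\nu$ to vanish on $Z_b$, contrary to (3.6) and (∗). So (3.2) is unshifted.

Next apply (∗) to the point with $v=0$ and $s=q=1$. We obtain a point of $Z_b$ with $v=0$ at which all first entries in (3.5) are positive. Hence the constants in (3.3) and in the second entries of (3.5) vanish, and those in (3.4) are nonnegative. A positive constant in (3.4) would make its entry positive on all of $Z_b$. The opposite entry would then vanish on $Z_b$, again contrary to (3.6) and (∗).

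Thus the only effect of $b$ is to replace the constraints $(y_l+q)\perp\mu$ by

$$(y_l+q-a_l)\perp\mu\qquad\text{for the literals }l\text{ of }\alpha, \tag{3.7}$$

where $a\ne0$.

Fix an assignment $\beta$ and apply (∗) to $u^\beta$. This gives a point of $Z_b$ with $\mu>0$ and with $r_l>0$ for the literals that are true under $\beta$. At this point $p=q=0$, and $y_l=a_l$ for the literals of $\alpha$. In particular $a\ge0$, and $\tau=a_l+a_{\neg l}$ is positive and independent of $\beta$.

By (3.3) and (3.4), $y/\tau$ is a truth assignment which extends $\beta$ and satisfies every clause. Its restriction to $\alpha$ is $a/\tau$, which does not depend on $\beta$. Hence (3.1) is true.

*Step 2: if (3.1) is false, then (2.1) holds.* Call a tangent cone $T$ of $C$ *free* if some $x$ satisfies $A_Kx\in\operatorname{Lin}T_K$ and $\varphi(x)>0$. Tangent cones of free cones are free by (1.6). A free cone satisfies the inclusion in (2.1): solve the constraints in $K$ and then add a large multiple of $x$.

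Suppose that $T_K=T_{C_K}(A_Ku)$ with $u\in Z_0$ and $A_Ku\ne0$. Then $T$ is free. Indeed, if $q=0$ at $u$, take $x=-u$. If $q>0$, take $x=e_q$, which only changes entries that are positive at $u$.

By Step 1, all admissible shifts lie in $A_KX$. By induction, every reachable cone is therefore free or has $T_K=C_K$. In the latter case, let $b\in\operatorname{Ad}(T)$ and write $b_K=A_Kx$. Then $z=-x+\theta e_q$ solves $b+Az\in T$ for large $\theta$. This proves (2.1).

*Step 3: if (3.1) is true, then (2.1) fails.* Let $a_l$ be the truth values of an assignment $\alpha$ witnessing (3.1), and let $b$ be the shift (3.7).

For each $\beta$ choose $\gamma$ such that $\Phi(\alpha,\beta,\gamma)$ is true. Define $x^\beta\in Z_b$ by taking the corresponding truth values for $y_l$ and $r_l$, putting $\mu=\tau=1$ and $p=s=q=t=0$, and solving (3.3) for the $\sigma_k$.

Let $u\in Z_0$. If $\mu=0$ at $u$, then $u+e_q\in Z_b$. If $\mu>0$, the constraints force $s=p=q=\tau=0$ and $y=0$. Then, apart from its component $t$, the point $u$ is a positive multiple of some $u^\beta$, and $u+x^\beta\in Z_b$. By Lemma 1.3(ii), $b$ is an admissible shift.

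At a point of $Z_b$ with $\mu>0$ we have $s=p=q=0$ and $\tau=1$, and hence $\mu=1+\sigma_0\ge1$. These points therefore form a nonempty closed set. On this set $v\ge0$ and $\varphi=-\sum_\nu v_\nu$, so $\varphi$ attains its maximum over it at some $\hat x$.

The vector $w=(b+A_K\hat x,0)$ lies in $C\cap\operatorname{Ad}(C)$. Hence $T=T_C(w)$ is reachable, and its last factor is $\mathbb R_+$. If $A_Kz\in T_K$, then for small $\epsilon>0$ the point $\hat x+\epsilon z$ belongs to $Z_b$ and has $\mu>0$, so $\varphi(z)\le0$. Consequently the vector $(0,-1)$, which is admissible for $T$, does not belong to $T+AX$. □

If some condition in coNP were equivalent to (2.1), then NP $\subset\Pi_3^p\subset$ coNP, and hence NP = coNP. Note that the systems constructed in the proof are linear and thus subregular. The hard question is whether their first-order data, together with the known part, force subregularity.

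We turn to the perturbation in Theorem 2.2. In the two situations for which [5] gives an optimal condition, polynomials can replace the nested bumps.

**Proposition 3.2.** *Assume that (2.1) fails. If $\mathcal K=\emptyset$, there is a continuous polynomial $\tilde g$ of degree at most three with $\tilde g(0)=0$ and $D\tilde g(0)=A$ such that $\tilde g-C$ is not subregular. If $C$ is convex and $\mathcal K$ is arbitrary, there is such a polynomial of degree at most two for which all parts $K\in\mathcal K$ are subregular.*

*Proof.* Let $\mathcal K=\emptyset$. By (1.4), a cone violating (2.1) has the form $T=T_{T_C(Au)}(w)$ with $u\neq0$, $Au\in C$ and $|w|\le1$. Choose $b\notin T+AX$ and $\ell\in X^*$ with $\ell(u)=1$, and put

$$\tilde g(x)=Ax+\ell(x)^2w+\ell(x)^3b.$$

By (M1) and (M2), $T$ is a model at $tAu+t^2w$ with radius $\epsilon t^2$ for small $t>0$. Uniformly for bounded $z$,

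$$\tilde g(tu+t^3z)=tAu+t^2w+t^3(b+Az+O(t)).$$

Since $T+AX$ is closed, it follows that $t^{-3}\mathrm d(tu,\tilde g^{-1}(C))\to\infty$. On the other hand, $\mathrm d(\tilde g(tu),C)\le t^3|b|$.

Now let $C$ be convex. By the proof of Proposition 2.3, (2.1) fails at a cone $C+\mathbb RAu$ with $u\ne0$ and $Au\in C$. So there is $b\notin C+AX$ with $b_K\in C_K+A_KX$ for all $K\in\mathcal K$. Put $\tilde g(x)=Ax+\ell(x)^2b$, where $\ell(u)=1$.

The known parts are subregular by Lemma 1.3(iii), applied with $\theta=\ell(x)^2$, and Lemma 1.2. Every solution of the whole system has $\ell(x)=0$, while $\mathrm d(\tilde g(tu),C)\le t^2|b|$. Hence the whole system is not subregular. □

A single nonconvex known part changes this picture.

**Theorem 3.3.** *For every $N\ge2$ there are a polyhedral cone $C=C_1\times\{0\}\subset\mathbb R^{2N+1}\times\mathbb R$ and a linear mapping $A$ on $X=\mathbb R^{N+2}$ such that the following hold for $\mathcal K=\{\{1\}\}$.*

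1. *The inclusion in (2.1) holds for every $T\in\mathcal T_{N-1}$ and fails for some $T\in\mathcal T_N$. In particular, there is a $C^\infty$ mapping $g$ with $g(0)=0$ and $Dg(0)=A$ for which $G_{\{1\}}$ is subregular and $G$ is not.*
2. *If $g$ is real analytic near $0$, $g(0)=0$, $Dg(0)=A$ and $G_{\{1\}}$ is subregular, then $G$ is subregular.*

*Proof.* Write $x=(x_0,\dots,x_N,t)$. Write the points of $\mathbb R^{2N+1}$ as $(y,q)$ with $y=(y_0,\dots,y_N)$ and $q=(q_1,\dots,q_N)$. Let $C_1=P_0\cup\dots\cup P_N$, where

$$P_0=\{y=0,\ q\ge0\},\qquad P_j=\{y_j\ge q_j,\ q_{j+1}=\dots=q_N=0\}\quad(1\le j\le N),$$

and put

$$A_1x=((x_0,\dots,x_N),0),\qquad A_2x=x_0.$$

We identify a tangent cone $D\times\{0\}$ of $C$ with $D$. For $q\ge0$ we have

$$T_{C_1}(0,q)=T_{P_0}(0,q)\ \cup\bigcup_{j\ge1:\ q_j=\dots=q_N=0}P_j. \tag{3.8}$$

*First assertion.* Call $D$ *free* if it is invariant under translations in the coordinate $y_0$. This property passes to tangent cones. It implies the inclusion in (2.1), because after solving the first constraint we can adjust $x_0$ to solve the second. Every $T_{C_1}(c)$ with $c\notin P_0$ is free.

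We claim that, for $i\le N-1$, every $D\in\mathcal T_i$ which is not free has the form (3.8) with $q\ge0$ and $q_{i+1}=\dots=q_N=0$. For $i=0$ this holds because $A_1u\in P_0$ implies $A_1u=0$.

Let $D$ have this form for some $i\le N-2$. Take $u$ with $u_{i+1}=1$ and all other coordinates equal to $-1$. Of the sets in (3.8), only $P_{i+1}$ contains $A_1u$, and

$$T_D(A_1u)+A_1X=\{q_{i+2}=\dots=q_N=0\}.$$

Thus these coordinates vanish for every admissible vector, and (1.4) gives the claim for $i+1$.

Consequently, every cone in $\mathcal T_{N-1}$ is free or contains $P_N$. Since $(P_N\times\{0\})+AX$ is the whole space, the inclusion in (2.1) holds throughout $\mathcal T_{N-1}$.

Now let $e_1,\dots,e_N$ be the unit vectors of $\mathbb R^N$, and put $D_i=T_{C_1}(0,e_1+\dots+e_i)$. The direction of the variable $t$ shows that $D_0=C_1\in\mathcal T_0$.

For $i<N$ let $w=(0,e_{i+1})\in D_i$. By (3.8), $A_1u\in D_i$ if and only if $\max_{i<j\le N}u_j\ge0$. In that case

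$$w+A_1(u+(1,\dots,1))\in D_i.$$

By Lemma 1.3(ii), $(w,0)$ is admissible. Moreover $T_{D_i}(w)=D_{i+1}$. Hence $D_N=\{y=0\}$ belongs to $\mathcal T_N$.

For this cone, the vector with first block $0$ and second block $1$ is admissible. The corresponding system requires both $x_0=0$ and $x_0=-1$, so (2.1) fails. Theorem 2.2 provides the $C^\infty$ mapping.

*Second assertion.* Write $g_1(x)=(y(x),q(x))$. Let $u$ belong to the open cone

$$U=\{u_1>0,\ u_2<0,\dots,u_N<0\}.$$

Then $A_1u\in P_1$, so $\mathrm d(g_1(\tau u),C_1)=o(\tau)$ as $\tau\downarrow0$. Subregularity of $G_{\{1\}}$ yields points $x_\tau=\tau u+o(\tau)$ with $g_1(x_\tau)\in C_1$.

Since $A_1u$ belongs to no $P_j$ other than $P_1$, we have $g_1(x_\tau)\in P_1$ for small $\tau$. Hence $q_j(x_\tau)=0$ for $j\ge2$. If the Taylor series of such a $q_j$ had a lowest nonzero homogeneous term, that term would vanish on $U$, which is impossible. By analyticity, $q_2,\dots,q_N$ vanish near $0$.

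It follows that $\mathrm d(g_1(x),P_N)\le|y_N(x)|\le\mathrm d(g_1(x),P_0)$ near $0$. Therefore

$$\mathrm d(g(x),C)\ge\tfrac12\min_{1\le j\le N}\max\{q_j(x)-y_j(x),\ |g_2(x)|\}. \tag{3.9}$$

For each $j\ge1$, the system $q_j(x)-y_j(x)\le0$, $g_2(x)=0$ has linearly independent gradients at $0$ and is therefore subregular. Its solutions near $0$ satisfy $g(x)\in P_j\times\{0\}\subset C$. Together with (3.9), this shows that $G$ is subregular. □

**Remark 3.4.** In Theorem 3.3 we have $m=2N+2$. The bound $\mathcal T=\mathcal T_m$ on the depth of the recursion is therefore of the correct order, already for one known part and one additional equation.
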